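\documentclass{llncs}
\usepackage{amsfonts,amssymb,amsmath,color,framed}
\definecolor{shadecolor}{gray}{0.9}
\newenvironment{sproof}{\begin{shaded}\begin{proof}}{\end{proof}\end{shaded}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\gap}{gap}
\begin{document}

\title{\textsc{Curiosity without Discount: Optimal Bayesian Exploration up to a Bounded Delay}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can one tractable agent learn as fast as any other, at every age and in every
connected finite Markovian world? We show that undiscounted curiosity does so,
up to a delay that does not grow with age. With a fixed discount, even the
exactly optimal Bayesian explorer loses a constant fraction of its life, and its
habits can be made to imitate an arbitrary dynamical system.
\end{abstract}

\section{Introduction}

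An agent is released into an unknown Markov decision process (MDP). It is never
reset, and its only task is to learn the transition probabilities. Sun, Gomez and
Schmidhuber \cite{SGS} measure its progress by the KL divergence of its
posterior from its Dirichlet prior, and construct the best policy for a known
life span $T$. Their construction takes time exponential in $T$. They therefore
introduce a discount factor, and approximate the discounted values by dynamic
programming (DP) in the posterior mean model. This analysis does not say how much
the resulting agents learn, or how much could have been learned. The question
that motivated it thus remains:

\begin{quote}
\emph{What is the highest speed at which knowledge can accumulate, and can a
tractable agent reach it without knowing its life span?}
\end{quote}

We answer both parts for finite connected environments.

First, we remove the discount from the DP explorer and let it replan about every
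$\sqrt t$ steps. With the symmetric Dirichlet parameter $\alpha^*\approx0.316$,
this agent has the following property. In every connected MDP there is a number
$B$ such that, for all $T\ge B$, \emph{the agent's expected information gain
after $T+B$ steps is at least that of every policy after $T$ steps}, including
policies that know $T$ and the environment. The delay $B$ is polynomial in the
size of the MDP, its diameter, and the inverse of its smallest positive
transition probability. No other symmetric parameter has this property, but a
simple correction of the reward restores it for every Dirichlet prior.

Second, we determine the value of optimal Bayesian exploration for every
Dirichlet prior, including its constant term. The undiscounted agent attains this
value up to a vanishing error, with no correction.

Third, we show that no fixed discount attains it, even if the discounted problem
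is solved exactly. In fact the long-run behavior of discounted curiosity is
arbitrary. For every discount in $(0,1)$ and every continuous rule mapping past
action frequencies to present ones, there is an open set of environments in which
the optimal discounted explorer follows that rule to any prescribed accuracy.

Section 2 fixes the notation; Section 3 treats the undiscounted agent; Section 4
treats the discounted ones; Section 5 works out two examples; Section 6 discusses
earlier work; Section 7 concludes.

\section{Preliminaries}

There are $S\ge2$ states, $A\ge2$ actions, and $m=SA$ \emph{pairs}
$x=\langle s,a\rangle$. The state of $x$ is written $s(x)$. An environment
$\theta$ assigns to each pair a distribution $\theta_x$ of the next state, with
support $\mathcal S_x$. It is \emph{positive} if all $\theta_{xj}>0$. At time
$t=0,1,\dots$ the agent is in state $s_t$ and plays a pair $x_t$. We write
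$|\cdot|$ for the $\ell_1$ norm, $e_j$ for the unit vectors, and
$\spn(u)=\max u-\min u$. Logarithms are natural.

\subsection{Environments and Information Gain}

\begin{description}
\item[Assumption I.] The environment is connected: its \emph{diameter} $D$, the
maximum over $s,s'$ of the least expected time needed to reach $s'$ from $s$, is
finite.
\item[Assumption II.] The agent has independent priors $Dir(\alpha_x)$ over the
rows $\theta_x$, with joint density $p_\alpha$. The number $\kappa\ge1$
satisfies $1/(\kappa S)\le\alpha_{xj}\le\kappa$ for all $x,j$.
\end{description}

Assumption I is equivalent to the connectedness assumption of \cite{SGS}. Every
Dirichlet prior satisfies Assumption II for some $\kappa$, and $\kappa=2$ covers
the parameters $1$, $\frac12$, $\frac1S$ and $\alpha^*$. With $\theta_{\min}$ the
smallest positive entry of $\theta$, put
\[
\Lambda=SAD/\theta_{\min}.
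\]

Let $\alpha^t$ be $\alpha$ plus the transition counts of the first $t$ steps, and
define
\[
N_x=\sum_j\alpha^t_{xj},\qquad n=\sum_xN_x=n_0+t,\qquad
\nu_x=\frac{N_x}{n},\qquad P_x=\frac{\alpha^t_x}{N_x}.
\]
We call $\nu$ the \emph{visit frequencies} and $P$ the \emph{posterior mean
model}, and show the time argument only when needed. The cumulative information
gain $g(h_T)$ of a history $h_T$ is the KL divergence of the posterior from the
prior. For a policy $\pi$, possibly randomized and history dependent, let
\[
I^\pi_T(\theta)=\E^\pi_\theta\,g(h_T),\qquad
v^T=\max_\pi\int I_T^\pi(\theta)\,p_\alpha(\theta)\,d\theta .
\]
Thus $v^T$ is the optimal curiosity value of \cite{SGS}. The expected information
gain of playing $x$ once more is \cite{SGS}
\begin{equation}\label{eq-g}
g(\alpha^t_x)=\frac1{N_x}\Big[\sum_jf(\alpha^t_{xj})-f(N_x)\Big],\qquad
f(y)=y\,[\psi(y+1)-\log y],
\end{equation}
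where $\psi$ is the digamma function. We use the following known facts.

\begin{theorem}[see \cite{Alzer}]\label{thm-alzer}
The function $f$ is strictly increasing and strictly concave, with $f(0+)=0$. For
all $y>0$,
\begin{gather*}
0<\log y-\tfrac1{2y}-\psi(y)<\tfrac1{12y^2},\\
0<\log\Gamma(y)-(y-\tfrac12)\log y+y-\tfrac12\log2\pi<\tfrac1{12y}.
\end{gather*}
\end{theorem}

In particular $0<\frac12-f(y)<\frac1{12y}$. Also $f(y)/y$ decreases strictly from
$\infty$ to $0$, so $f$ has exactly one positive fixed point. This is the number
$\alpha^*\approx0.316$.

\subsection{Stationary Allocations}

For a kernel $P$ and a vector $\lambda$ indexed by pairs, define the \emph{flow
defect} $\partial_P\lambda=\sum_x\lambda_x(P_x-e_{s(x)})$. Its entries sum to
zero, so $|\langle\partial_P\lambda,u\rangle|\le|\partial_P\lambda|\spn(u)$. Let
$\mathcal M(\theta)$ be the set of probability vectors with
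$\partial_\theta\lambda=0$. The undiscounted Bellman equation for a reward $r$ is
\begin{equation}\label{eq-bellman}
\rho+u(s)=\max_{x:\,s(x)=s}\{r_x+P_xu\}\qquad\text{for all }s.
\end{equation}
Pairs attaining the maximum are called \emph{greedy}. The next lemma is standard
(cf.\ \cite{JOA}).

\begin{lemma}\label{lem-span}
Let $(\rho,u)$ solve Eq.~\ref{eq-bellman}, and let $P$ have diameter $D_P$. Then
$\min r\le\rho\le\max r$ and $\spn(u)\le D_P(\rho-\min r)$. Every probability
vector $\lambda$ satisfies
$\langle\lambda,r\rangle\le\rho-\langle\partial_P\lambda,u\rangle$, with equality
if $\lambda$ is supported on greedy pairs.
\end{lemma}

\begin{sproof}
For the first claim, evaluate Eq.~\ref{eq-bellman} at a minimizer and at a
maximizer of $u$. Under $P$ and any policy, $u(s_t)-t(\rho-\min r)$ is a
supermartingale. Stopping it when a fastest policy reaches a given state yields
the second claim. For the third, average $r_x\le\rho+u(s(x))-P_xu$ over
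$\lambda$.
\end{sproof}

\begin{lemma}\label{lem-center}
For weights $w_x>0$ with sum $W$, the function $\sum_xw_x\log\mu_x$ has a unique
maximizer $\mu^w$ on $\mathcal M(\theta)$. There is a function $b$ with
\begin{equation}\label{eq-kkt}
w_x/\mu^w_x=W+b(s(x))-\theta_xb\qquad\text{for all }x.
\end{equation}
Moreover $\spn(b)\le DW$ and $\mu^w_x\ge w_x/((D+1)W)$.
\end{lemma}

\begin{sproof}
The uniformly random policy gives a positive point of $\mathcal M(\theta)$. The
maximizer therefore exists and is positive, and it is unique by strict concavity.
The Lagrange conditions give Eq.~\ref{eq-kkt} with some constant in place of $W$,
and averaging over $\mu^w$ shows that this constant is $W$. So $(W,b)$ solves
Eq.~\ref{eq-bellman} for the kernel $\theta$ and the reward $w/\mu^w$. Now apply
Lemma~\ref{lem-span}.
\end{sproof}

We measure the distance from $\mu^w$ by
\[
L_w(\nu)=\sum_xw_x\,\phi(\nu_x/\mu^w_x),\qquad\phi(y)=y-1-\log y .
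\]
Since $\phi'(y)=(y-1)/y$,
\begin{equation}\label{eq-phi}
\frac{(y-1)^2}{2\max(1,y)}\le\phi(y)\le\frac{(y-1)^2}{2\min(1,y)},
\qquad\phi(1/y)\ge\tfrac12\phi(y)\ \text{ if }y\le2 .
\end{equation}

\section{Optimal Exploration without Discount}

Two sets of weights govern this section:
\[
c_x=\frac{|\mathcal S_x|-1}2+\sum_{j\notin\mathcal S_x}\alpha_{xj},\qquad
\tilde c_x=\frac{|\mathcal S_x|-1}2+\sum_{j\notin\mathcal S_x}f(\alpha_{xj}).
\]
We shall see that the information actually accumulated about $\theta_x$ grows like
$c_x\log N_x$, whereas the agent expects its next observation to bring about
$\tilde c_x/N_x$. Note that $1/(2\kappa)\le c_x\le\kappa S$ and
$|\mathcal S_x|\le4\kappa c_x$.

\subsection{The Algorithm}

Time is cut into blocks. Block $k$ starts at $t_k=k(k-1)/2$ and has $k$ steps.

\begin{center}
\begin{tabular}{r|l}\hline
\multicolumn{2}{l}{\texttt{UndiscountedCuriosity}$(\alpha)$}\\
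\multicolumn{2}{l}{Input: prior $\alpha$}\\\hline\hline
1 & \ \textbf{for} $k=1,2,\dots$\\
2 & \ \quad compute $P$ and the rewards $r_x$ from the current posterior\\
3 & \ \quad solve Eq.~\ref{eq-bellman}\\
4 & \ \quad follow any greedy policy for $k$ steps, recording the transitions\\
5 & \ \textbf{end for}\\\hline
\end{tabular}
\end{center}

Since $P$ is positive, line 3 is a linear program with $S+1$ variables and $m$
constraints. It is solved $O(\sqrt T)$ times in $T$ steps. We write
$I^\star_T(\theta)$ for the expected gain of this agent. We consider two rewards,
each with its own weights $w$.
\begin{itemize}
\item The \emph{plain reward} is $r_x=g(\alpha^t_x)$, as in \cite{SGS}. Here
$w=\tilde c$.
\item The \emph{corrected reward} is
$r_x=N_x^{-1}\big[\frac12\max(|\mathcal O_x|-1,0)+\sum_{j\notin\mathcal O_x}\alpha_{xj}\big]$,
where $\mathcal O_x$ is the set of successors of $x$ observed so far. Here $w=c$.
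\end{itemize}

\subsection{Accuracy of the Posterior Mean Model}

One random variable will control the noise. Put
$Z_x(t)=\sum_{i<t:\,x_i=x}(e_{s_{i+1}}-\theta_x)$. Let $\Xi$ be the least number
$\ge\Lambda$ such that, for all $x,t,k$,
\[
|Z_x(t)|\le\Xi\,\big(\#\{i<t:x_i=x\}\big)^{2/3},\qquad
\Big|\sum_x\big(Z_x(t_{k+1})-Z_x(t_k)\big)\Big|\le\Xi\,k^{2/3}.
\]
The successive outcomes of each pair may be drawn independently in advance. By the
Azuma--Hoeffding inequality, every policy therefore satisfies
\[
\Pr(\Xi>y)\le2S(m+1)\sum_{k\ge1}\exp\big(-y^2k^{1/3}/(2S^2)\big)
\qquad(y\ge\Lambda).
\]

Throughout this section, $C$ denotes a constant that may change from line to line
and depends only on $\kappa$, and on the moment order $p$ when there is one. The
tail bound gives $\E\,\Xi^p\le\Lambda^C$ for every $p$. We write $X\lesssim Y$ for
$X\le\Xi^CY$, and call $k$ \emph{large} if $k\ge\Xi^C$ for a suitable $C$.

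\begin{lemma}\label{lem-model}
For either reward, $\Lambda^{-C}\le w_x\le\Lambda^C$. Under every policy and at all
times,
\begin{enumerate}
\item[a)] $|P_x-\theta_x|\lesssim(1+|Z_x|)/N_x\lesssim N_x^{-1/3}$;
\item[b)] $P_{xj}\gtrsim1$ for $j\in\mathcal S_x$;
\item[c)] $D_P\lesssim1$;
\item[d)] $1\lesssim N_xr_x\lesssim1$ and $|N_xr_x-w_x|\lesssim1/N_x$.
\end{enumerate}
\end{lemma}

\begin{sproof}
a) Use $N_x(P_x-\theta_x)=Z_x+\alpha_x-|\alpha_x|\theta_x$ and $N_x\ge1/\kappa$.

b) By a), either $|P_x-\theta_x|\le\theta_{\min}/2$ or $N_x\lesssim1$. In the
second case $P_{xj}\ge\alpha_{xj}/N_x\gtrsim1$.

c) Fix a target state $j$, and let $\tau(s)\le D$ be the least expected time to
reach it from $s$ in $\theta$. Each $s\ne j$ has a pair $x$ with
$\theta_x\tau=\tau(s)-1$. As in b), there is $H\lesssim1$ such that every pair
satisfies $|P_x-\theta_x|\le1/(2D)$ or $P_{xj}\ge1/H$. Put $U(j)=0$ and
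$U(s)=2\tau(s)+2DH$ for $s\ne j$. In the first case $P_xU\le2\tau(s)-1+2DH$. In the
second, $P_xU\le2D+2DH(1-1/H)=2DH$. Either way $P_xU\le U(s)-1$, so in the model
$P$ the target can be reached in expected time at most $\max U\lesssim1$.

d) The bracket in Eq.~\ref{eq-g} is at most $S/2$. By concavity of $f$ it is
nondecreasing in each $\alpha^t_{xj}$. Its initial value is at least
$\Lambda^{-C}$, because for $\Theta\sim Dir(\alpha_x)$ Pinsker's inequality gives
\[
g(\alpha_x)=\E\,KL(\Theta\Vert\E\Theta)\ge2\operatorname{Var}(\Theta_1)
=\frac{2\alpha_{x1}(|\alpha_x|-\alpha_{x1})}{|\alpha_x|^2(|\alpha_x|+1)} .
\]
The weight $\tilde c_x$ is the limit of the bracket as the entries in
$\mathcal S_x$ tend to infinity, so it obeys the same bounds. The bracket differs
from $\tilde c_x$ by at most
$\frac1{12N_x}+\sum_{j\in\mathcal S_x}\frac1{12N_xP_{xj}}$, which is
$\lesssim1/N_x$ by b).

For the corrected reward, $N_xr_x\in[1/(2\kappa),\kappa S]$, and $N_xr_x=c_x$
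unless some $j\in\mathcal S_x$ is still unobserved. In that case
$P_{xj}=\alpha_{xj}/N_x$, and b) gives $N_x\lesssim1$.
\end{sproof}

By Lemma~\ref{lem-center} we also have $\mu^w_x\ge\Lambda^{-C}$ and
$\spn(b)\le\Lambda^C$.

\subsection{Convergence of the Visit Frequencies}

In this subsection the agent runs \texttt{UndiscountedCuriosity}. For $k\ge1$ let
$n_k$ and $\nu^k$ be the values of $n$ and $\nu$ at time $t_k$, and let
$\lambda^k$ be the empirical distribution of the pairs played in block $k$. Then
\begin{equation}\label{eq-update}
\nu^{k+1}=\nu^k+a_k(\lambda^k-\nu^k),\qquad
a_k=\frac k{n_{k+1}}=1-\frac{n_k}{n_{k+1}}\le\frac2{k+1}.
\end{equation}
The sum of $e_{s_{t+1}}-e_{s_t}$ along a path telescopes. Hence, with $P$ taken at
time $t_k$,
\begin{equation}\label{eq-defect}
|\partial_\theta\lambda^k|\le\frac{2+\Xi k^{2/3}}k\lesssim k^{-1/3},\qquad
|\partial_P\nu^k|\le\frac{2n_0+2}{n_k}\lesssim k^{-2}.
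\end{equation}

The agent uses neither optimism nor forced exploration, so we first show that it
neglects no pair.

\begin{lemma}\label{lem-cover}
For all $k$ and $x$, $1/\nu^k_x\lesssim\log(k+1)$.
\end{lemma}

\begin{sproof}
If $k$ is not large, then $1/\nu^k_x\le\kappa n_k\lesssim1$. So let $k$ be large,
and put $M=\min_xN_x(t_k)$.

By Eq.~\ref{eq-defect} and Lemma~\ref{lem-model}a,c there is $H\lesssim1$ with the
following property. If $i\ge H$, and every pair played in block $i$ has $N_x\ge H$
at the start of that block, then $D_P|\partial_P\lambda^i|\le\frac12$ for the
model $P$ used in block $i$. Call such blocks good. At most $m(H+1)$ blocks violate
the condition on the counts, so at least $k/4$ blocks $i\in[k/2,k)$ are good.

In a good block, Lemma~\ref{lem-span} gives $\spn(u)\le D_P\rho$ and hence
$\langle\lambda^i,r\rangle\ge\rho/2$. Also
$\max r\le\rho+\spn(u)\le(1+D_P)\rho$. By Lemma~\ref{lem-model}d,
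$\sum_x\lambda^i_x/N_x(t_i)\gtrsim\max r\gtrsim1/M$. The block therefore multiplies
$\prod_xN_x$ by at least $1+\sum_xi\lambda^i_x/N_x(t_i)\ge1+k/(\Xi^CM)$. Up to time
$t_k$ this product grows by a factor of at most $(1+\kappa k^2)^m$. Thus
\[
\log\Big(1+\frac k{\Xi^CM}\Big)\le\frac{4m\log(1+\kappa k^2)}k\le1,
\]
and $M\gtrsim k^2/\log k$.
\end{sproof}

The frequencies in fact converge at the same rate as the model. The reason is that
$\mu^w$ is positive, so the planner's choice can be compared with an allocation
that overshoots $\mu^w$.

\begin{proposition}\label{prop-track}
The visit frequencies converge almost surely to $\mu^w$. For all $T\ge1$ and
$p\ge0$,
\[
\min_x\nu_x(T)\gtrsim1,\qquad
\E\big[\Xi^p\,|\nu(T)-\mu^w|^2\big]\le\Lambda^C/T .
\]
\end{proposition}

\begin{sproof}
Fix a block $k$. Write $\mu=\mu^w$, $\nu=\nu^k$, $\lambda=\lambda^k$,
$y_x=\nu_x/\mu_x$, and
\[
L_k=L_w(\nu),\qquad R=-\nabla L_w(\nu)=\frac w\nu-\frac w\mu,\qquad
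\eta_k=\frac1k+\max_x|P_x-\theta_x| .
\]
Lemmas~\ref{lem-model}a and \ref{lem-cover} give $\eta_k\lesssim k^{-1/2}$. With
Eq.~\ref{eq-defect} we get $|\partial_P\lambda|\lesssim k^{-1/3}$ and
$|\partial_P\mu|+|\partial_P\nu|\lesssim\eta_k$.

\emph{Step 1: the planner nearly maximizes $R$.} Take $b$ from Eq.~\ref{eq-kkt},
and put $\hat R_x=n_kr_x-W-b(s(x))+P_xb$. Then $(n_k\rho-W,\,n_ku-b)$ solves
Eq.~\ref{eq-bellman} for the reward $\hat R$, with the same greedy pairs as for
$r$. By Lemma~\ref{lem-span}, $\spn(n_ku-b)\le2D_P\Vert\hat R\Vert_\infty$. Also
\[
\hat R_x-R_x=(N_xr_x-w_x)/\nu_x+(P_x-\theta_x)b,
\]
so $\Vert\hat R-R\Vert_\infty\lesssim\eta_k$ by Lemmas~\ref{lem-model}d and
\ref{lem-cover}. The last part of Lemma~\ref{lem-span} now shows that every
probability vector $\mu'$ satisfies
\begin{equation}\label{eq-oracle}
\langle\mu'-\lambda,R\rangle\lesssim
\eta_k+(\Vert R\Vert_\infty+\eta_k)\big(k^{-1/3}+|\partial_P\mu'|\big).
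\end{equation}
For $k\ge3$ we have $\nu^{k+1}\ge\nu/2$. Taylor's theorem and Eq.~\ref{eq-update}
give
\begin{equation}\label{eq-taylor}
L_{k+1}\le L_k-a_k\langle\lambda-\nu,R\rangle+\Xi^Ca_k^2/\min_x\nu_x^2 .
\end{equation}
We shall combine these with the identity
\begin{equation}\label{eq-restoring}
\langle\mu-\nu,R\rangle=\sum_xw_x(y_x+1/y_x-2)=L_k+\sum_xw_x\phi(1/y_x).
\end{equation}

\emph{Step 2: a slow rate.} Take $\mu'=\mu$ in Eq.~\ref{eq-oracle}. By
Lemma~\ref{lem-cover}, $\Vert R\Vert_\infty\lesssim\log(k+1)$. For large $k$,
Eqs.~\ref{eq-oracle}--\ref{eq-restoring} thus give
$L_{k+1}\le(1-a_k)L_k+a_kk^{-1/4}$, that is, $n_{k+1}L_{k+1}\le n_kL_k+k^{3/4}$. Up
to the first large $k$ we have $n_kL_k\lesssim1$. Summing yields
$L_k\lesssim k^{-1/4}$. So $\nu^k\to\mu$, and all $y_x\in[\frac12,2]$ for large
$k$. Within block $k$ the frequencies move by $\lesssim1/k$ and shrink by a factor
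$\lesssim1$. This proves the convergence and the lower bound on $\nu_x(T)$.

\emph{Step 3: the fast rate.} Let $k$ be large and $d=|\nu-\mu|$. Now
$\Vert R\Vert_\infty\lesssim d$. By Eqs.~\ref{eq-phi} and \ref{eq-restoring},
$d^2\lesssim L_k\lesssim d^2$ and $\langle\mu-\nu,R\rangle\ge\frac32L_k$. Suppose
$d\ge\eta_k$, and take
\[
\mu'=\mu+\frac{\min_x\mu_x}d\,(\mu-\nu).
\]
This is a probability vector with $|\partial_P\mu'|\lesssim\eta_k/d$ and
$\langle\mu'-\mu,R\rangle\gtrsim d$. Split $\lambda-\nu$ as
$(\mu-\nu)+(\mu'-\mu)-(\mu'-\lambda)$. Then Eqs.~\ref{eq-oracle} and
\ref{eq-taylor} give
\[
L_{k+1}\le(1-\tfrac32a_k)L_k-a_k\big(\Xi^{-C}d-\Xi^Cdk^{-1/3}-\Xi^C\eta_k\big).
\]
Hence there is $H$ with $1\le H\lesssim1$ such that, for large $k$, $d\ge H\eta_k$
implies
\[
L_{k+1}\le(1-\tfrac32a_k)L_k\le(n_k/n_{k+1})^{3/2}L_k .
\]
If instead $d<H\eta_k$, then $|\nu^{k+1}-\mu|\le d+2a_k\lesssim\eta_k$, so
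$L_{k+1}\lesssim\eta_k^2$. By induction, for all $k$,
\[
n_k^{3/2}L_k\lesssim1+\max_{i\le k}\,i^3\eta_i^2 .
\]

\emph{Step 4: moments.} By Step 2 and Lemma~\ref{lem-model}a,
$\eta_i\lesssim1/i+\max_x|Z_x(t_i)|/i^2$. If $T$ lies in block $k$, it follows that
\[
T\,|\nu(T)-\mu|^2\lesssim1+Y,\qquad
Y=\frac1k\max_{i\le k}\max_x\frac{|Z_x(t_i)|^2}i .
\]
Each $Z_x$ is a martingale with bounded increments. By the Azuma--Hoeffding and
Doob inequalities, the maximum of $|Z_x(t_i)|^2/i$ over $x$ and
$2^j\le i<2^{j+1}$ has $L^2$ norm at most $\Lambda^C2^j$. Summing over $2^j\le k$
gives $\E Y^2\le\Lambda^C$. The Cauchy--Schwarz inequality finishes the proof.
\end{sproof}

\subsection{Bounding the Difference from the Best Policy}

We now translate visit counts into information. Write $g(h_T)=\sum_xg_x$, where
$g_x=KL(Dir(\alpha^T_x)\Vert Dir(\alpha_x))$, and define
\begin{align*}
\Psi_x(q)={}&\sum_{j\in\mathcal S_x}
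\big[(\tfrac12-\alpha_{xj})\log q_j+\log\Gamma(\alpha_{xj})\big]
-\log\Gamma(|\alpha_x|)\\
&-\sum_{j\notin\mathcal S_x}\alpha_{xj}-\frac{|\mathcal S_x|-1}2\log(2\pi e).
\end{align*}

\begin{lemma}\label{lem-expand}
Let $\Delta_x=g_x-c_x\log N_x-\Psi_x(\theta_x)$, $\xi_x=\nabla\Psi_x(\theta_x)$
and $\sigma_x^2=1/N_x+|Z_x|^2/N_x^2$. There is $C_1\ge1$, depending only on
$\kappa$, such that under every policy
\[
\Delta_x\le C_1c_x\log\big(\Lambda(1+N_x)\big),\qquad
\big|\Delta_x-\langle\xi_x,Z_x\rangle/N_x\big|\lesssim\sigma_x^2 .
\]
\end{lemma}

\begin{sproof}
Let $\chi_a(y)=(y-a)(\psi(y)-1)-\log\Gamma(y)+\log\Gamma(a)$, so that
$\chi_a(a)=0$. The usual formula for the divergence between Dirichlet distributions
reads
\[
g_x=\sum_{j\in\mathcal S_x}\chi_{\alpha_{xj}}(N_xP_{xj})-\chi_{|\alpha_x|}(N_x).
\]
By Theorem~\ref{thm-alzer}, for $y\ge a$,
\begin{equation}\label{eq-chi}
\chi_a(y)=(\tfrac12-a)\log y+\log\Gamma(a)+a-\tfrac12\log(2\pi e)+\epsilon,
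\quad-\tfrac1{6y}\le\epsilon\le\tfrac a{2y}.
\end{equation}
The coefficients of $\log N_x$ add up to $c_x$, and we obtain
\[
\Delta_x=\sum_{j\in\mathcal S_x}(\tfrac12-\alpha_{xj})
\log\frac{P_{xj}}{\theta_{xj}}+\epsilon_x .
\]
Here $\epsilon_x\le|\mathcal S_x|/2+\kappa/6$, and $|\epsilon_x|\lesssim1/N_x$ by
Lemma~\ref{lem-model}b. The first claim follows from
$1/(\kappa SN_x)\le P_{xj}\le1$ and $|\mathcal S_x|\le4\kappa c_x$. For the second,
expand the logarithms to first order. The remainder is
$\lesssim|P_x-\theta_x|^2\lesssim\sigma_x^2$ by Lemma~\ref{lem-model}a,b, and
$|P_x-\theta_x-Z_x/N_x|\lesssim1/N_x$.
\end{sproof}

The following proposition is our main result. It identifies the best possible
learning curve as
\[
F_T(\theta)=\sum_x\big[c_x\log(T\mu^c_x)+\Psi_x(\theta_x)\big].
\]

\begin{proposition}\label{prop-main}
There are integers $K,B\le(SAD/\theta_{\min})^C$, where $C$ depends only on
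$\kappa$, such that the following holds.
\begin{enumerate}
\item[a)] For every $T\ge K$ and every policy $\pi$, which may depend on $\theta$
and $T$,
\[
I^\pi_T(\theta)\le F_T(\theta)-\tfrac14\,\E^\pi_\theta L_c(\nu(T))+K/T .
\]
\item[b)] Let \texttt{UndiscountedCuriosity} use the plain reward with all
$\alpha_{xj}=\alpha^*$, or the plain reward in a positive environment, or the
corrected reward. Then $I^\star_T(\theta)\ge F_T(\theta)-K/T$ for $T\ge K$, and
\[
I^\star_{T+B}(\theta)\ \ge\ \sup_\pi I^\pi_T(\theta)\qquad\text{for all }T\ge B .
\]
\end{enumerate}
\end{proposition}

\begin{sproof}
Let $\mu=\mu^c$, $n=n_0+T$ and $y_x=N_x/(n\mu_x)$. Since
$0\le F_n-F_T\le\Lambda^C/T$, we may work with $F_n$. For every history,
\begin{gather*}
g(h_T)=F_n+\sum_x\Big[c_x(y_x-1)+\frac{\langle\xi_x,Z_x\rangle}{n\mu_x}\Big]
+\sum_x\mathcal E_x,\\
\mathcal E_x=-c_x\phi(y_x)+\Delta_x-\frac{\langle\xi_x,Z_x\rangle}{n\mu_x}.
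\end{gather*}
The first sum has nearly zero mean under every policy. Indeed $\E Z_x=0$, and
Eq.~\ref{eq-kkt} gives
\[
\sum_xc_x(y_x-1)=\frac1n\sum_xN_x\,[b(s(x))-\theta_xb].
\]
The part due to the $T$ plays telescopes in expectation. So the mean is at most
$(n_0+1)\spn(b)/n\le\Lambda^C/T$ in absolute value.

By Lemma~\ref{lem-expand}, $\mathcal E_x+c_x\phi(y_x)$ equals
$(1-y_x)\langle\xi_x,Z_x\rangle/N_x$ up to an error $\lesssim\sigma_x^2$. As
$y_x\le1/\mu_x$, Eq.~\ref{eq-phi} gives $\phi(y_x)\ge\mu_x(y_x-1)^2/2$. The
inequality of arithmetic and geometric means then yields
\begin{equation}\label{eq-E}
|\mathcal E_x+c_x\phi(y_x)|\le\tfrac12c_x\phi(y_x)+\Xi^C\sigma_x^2 .
\end{equation}
On any event on which $N_x\gtrsim T$, the last term contributes at most
$\Lambda^C/T$ to the expectation, because $\E|Z_x|^4\le\Lambda^CT^2$.

a) It remains to show that $\mathcal E'_x=\mathcal E_x+\frac14c_x\phi(y_x)$ has mean
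at most $\Lambda^C/T$. Put $\delta=1/(4C_1)$ and distinguish three cases.

If $y_x\ge\frac12$, then $N_x\gtrsim T$, and Eq.~\ref{eq-E} gives
$\mathcal E'_x\le\Xi^C\sigma_x^2$. This case was just treated.

If $y_x<\frac12$ and $N_x>T^\delta$, then $\sigma_x^2\lesssim N_x^{-2/3}$. So
Eq.~\ref{eq-E} gives $\mathcal E'_x\le X-a$, with $X=\Xi^CT^{-2\delta/3}$ and
$a=\frac14c_x\phi(\frac12)$. For $p=3/(2\delta)$ we have $X-a\le X^p/a^{p-1}$, which
has mean at most $\Lambda^C/T$.

If $N_x\le T^\delta$, then
$\phi(y_x)\ge\log(1/y_x)-1\ge\frac34\log T-C\log\Lambda$. Lemma~\ref{lem-expand}
gives $\Delta_x\le c_x(\frac14\log T+C\log\Lambda)$, and $|Z_x|\le2T^{1/4}$. Hence
\[
\mathcal E'_x\le c_x\big(-\tfrac5{16}\log T+C\log\Lambda\big)+\Lambda^CT^{-3/4},
\]
which is negative once $T$ exceeds a suitable power of $\Lambda$.

b) In all three situations $w=c$. By Proposition~\ref{prop-track}, $N_x\gtrsim T$,
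so Eqs.~\ref{eq-phi} and \ref{eq-E} give
$-\mathcal E_x\lesssim|\nu(T)-\mu|^2+\sigma_x^2$. Using
Proposition~\ref{prop-track} again, $\E\,\mathcal E_x\ge-\Lambda^C/T$. This proves
the lower bound.

Finally, $\sum_xc_x\ge2/\kappa$. For $T\ge B=\lceil2\kappa K\rceil$ we therefore
have
\[
F_{T+B}-F_T\ge\frac2\kappa\log\Big(1+\frac BT\Big)\ge\frac B{\kappa T}
\ge\frac{2K}T,
\]
and so $I^\star_{T+B}\ge F_{T+B}-K/T\ge F_T+K/T\ge\sup_\pi I^\pi_T$.
\end{sproof}

The supremum includes the exponential-time optimal policy of \cite{SGS} for each
life span. Knowing the life span, knowing the environment, and planning over future
posteriors are together worth at most $B$ steps.

\subsection{The Optimal Curiosity Value}

An environment drawn from the prior is positive almost surely. On average over the
prior, the plain reward therefore needs no correction.

\begin{proposition}\label{prop-bayes}
For every Dirichlet prior there is $\beta>0$ such that, as $T\to\infty$,
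\begin{align*}
v^T={}&\frac{m(S-1)}2\log\frac T{2\pi e}
+\frac{S-1}2\,\E\max_{\mu\in\mathcal M(\theta)}\sum_x\log\mu_x\\
&-\E\Big[\log p_\alpha(\theta)+\frac12\sum_{x,j}\log\theta_{xj}\Big]
+O(T^{-\beta}),
\end{align*}
where $\theta\sim p_\alpha$. With the plain reward,
$\E\,I^\star_T(\theta)\ge v^T-O(T^{-\beta})$.
\end{proposition}

\begin{sproof}
Here constants may depend on $S$, $A$ and $\alpha$. For positive $\theta$ we have
$c_x=(S-1)/2$, and the displayed expression is $\E F_T(\theta)+O(T^{-\beta})$. Also
$D\le1/\theta_{\min}$, so $K$ is bounded by a polynomial in $1/\theta_{\min}$. Each
$\theta_{xj}$ has a Beta law, so the event $\{K>\sqrt T\}$ has probability at most a
negative power of $T$.

Outside this event, Proposition~\ref{prop-main} gives $I^\pi_T\le F_T+T^{-1/2}$ for
all $\pi$, and $I^\star_T\ge F_T-T^{-1/2}$. On it, use $0\le g(h_T)=O(\log T)$,
which follows from Eq.~\ref{eq-chi}, and $|F_T|=O(\log(T/\theta_{\min}))$, which
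follows from Lemma~\ref{lem-center}. Since $\log\theta_{\min}$ is square integrable,
the Cauchy--Schwarz inequality bounds the contribution of the event by a negative
power of $T$.
\end{sproof}

\section{Exploration with a Fixed Discount}

Fix $0<\gamma<1$. The optimal discounted curiosity Q-value of \cite{SGS} is the
limit of the finite-horizon iterates of
\[
q_\alpha(x)=g(\alpha_x)+\gamma\sum_j\frac{\alpha_{xj}}{|\alpha_x|}
\max_aq_{\alpha\triangleleft\langle x,j\rangle}(j,a),
\]
where $\alpha\triangleleft\langle x,j\rangle$ is $\alpha$ with the entry
$\alpha_{xj}$ increased by one. The DP approximation $\tilde q_\alpha$ omits this
update. A \emph{$\gamma$-explorer} acts greedily at every step with respect to
$q_{\alpha^t}$, or else at every step with respect to $\tilde q_{\alpha^t}$, and
breaks ties arbitrarily. Everything below applies to both kinds, and $q_t$ denotes
the Q-value in use.

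\subsection{Long-Run Behavior}

Let $Q$ and $V$ be the optimal discounted values of the ordinary MDP with kernel
$\theta$ and reward $1/\nu_x$. Put $\gap_x(\theta,\nu)=V(s(x))-Q(x)$. This is
continuous in $(\theta,\nu)$ for positive $\nu$.

Fix a positive $\theta$. We treat two limits at once.
\begin{description}
\item[Long life.] The prior is fixed and $\theta$ is the true environment. A term is
$o(1)$ if it tends to zero almost surely as $t\to\infty$. A statement holds
\emph{eventually} if almost surely it holds for all large $t$.
\item[Strong prior.] The prior is $\alpha_{xj}=n_0\nu^0_x\theta_{xj}$ for a fixed
positive probability vector $\nu^0$, the true environment is drawn from it, and
$n_0\to\infty$. A term is $o(1)$ if its supremum over $t\ge0$ tends to zero in
probability. A statement holds \emph{eventually} if it holds for all $t\ge0$ with
probability tending to one.
\end{description}
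In both limits $o(n)$ means $n\cdot o(1)$, with $n=n_0+t$. Let
$\nu_*=(1-\gamma)^2\gamma^{2D}/(9m)$. For a strong prior, replace $\nu_*$ by
$\min_x\nu^0_x/2$ if that is smaller.

\begin{lemma}\label{lem-limit}
In both limits, every $\gamma$-explorer satisfies the following.
\begin{enumerate}
\item[a)] $P-\theta=o(1)$, and $1/\alpha^t_{xj}=o(1)$ for all $x,j$.
\item[b)] If $\varphi_t$ are uniformly bounded functions on states, determined by
the history at time $t$, with $\varphi_{t+1}-\varphi_t=o(1)$, then
$\sum_{t<T}[\varphi_t(s_t)-\theta_{x_t}\varphi_t]=o(n)$.
\item[c)] Eventually $\min_x\nu_x\ge\nu_*$.
\item[d)] $\gap_{x_t}(\theta,\nu(t))=o(1)$.
\end{enumerate}
\end{lemma}

\begin{sproof}
a) For a strong prior, $P_{xj}$ is a martingale started at $\theta_{xj}$ with
variance at most $1/(n_0\nu^0_x)$, and Doob's inequality applies.

For a long life, it suffices to show that the set $\mathcal F$ of pairs played
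finitely often is empty. Suppose it is not. For $x\notin\mathcal F$ we have
$P_x\to\theta_x$ and $g(\alpha^t_x)\to0$, also after any bounded number of
hypothetical observations. Rewards are bounded, so truncating the look-ahead shows
that $q_t$ converges to some $q_\infty$. This is the Q-value of the problem in which
the rows outside $\mathcal F$ are known and give no reward. Its maximum is positive,
as $\mathcal F\ne\emptyset$, and $q_\infty(x)\le\gamma\max q_\infty$ for
$x\notin\mathcal F$. At a state where the maximum is attained, the agent thus
eventually plays only pairs in $\mathcal F$. Since $\theta$ is positive, that state
is visited infinitely often, a contradiction.

b) Up to a bounded term, the sum equals
\[
\sum_{t<T}(\varphi_{t+1}-\varphi_t)(s_{t+1})
+\sum_{t<T}[\varphi_t(s_{t+1})-\theta_{x_t}\varphi_t].
\]
The first sum is $o(n)$. The conditional law of $s_{t+1}$ is $\theta_{x_t}+o(1)$, so
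the second is $o(n)$ plus a martingale with bounded increments. That martingale is
$o(n)$ by the Azuma--Hoeffding inequality.

c), d) Let $M_t=\min_xN_x(t)$. Let $Q_t,V_t$ be the optimal discounted values for
the kernel $\theta$ and the reward $M_t/N_x(t)\le1$. Every reward in the look-ahead
defining $q_t$ is at most $S/(2M_t)$. Within any bounded depth, by a), the
predictive kernel is $\theta+o(1)$ and the rewards are $(1+o(1))(S-1)/(2N_x(t))$.
Truncation therefore gives $\frac{2M_t}{S-1}q_t=Q_t+o(1)$. As the agent is greedy,
\begin{equation}\label{eq-greedy}
M_t/N_{x_t}(t)=V_t(s_t)-\gamma\theta_{x_t}V_t+o(1).
\end{equation}
Some pair has reward one, so $V_t\ge\gamma^D$ by Jensen's inequality. In one step the
rewards change by at most $1/M_t$, so b) applies to $\varphi_t=V_t$. Summing
Eq.~\ref{eq-greedy},
\[
(1-\gamma)\gamma^DT-o(n)\le\sum_{t<T}\frac{M_t}{N_{x_t}(t)}
\le\sum_{t<T}\min\Big\{1,\sqrt{\frac{M_T}{N_{x_t}(t)}}\Big\}\le m+2\sqrt{mM_TT}.
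\]
This proves c) when $T\ge n/2$. Otherwise $\nu(T)\ge\nu(0)/2$, which settles the
remaining times for a strong prior. By c), $n/M_t$ is eventually bounded, and
multiplying Eq.~\ref{eq-greedy} by it gives d).
\end{sproof}

\subsection{The Cost of Discounting}

\begin{proposition}\label{prop-cost}
For all $S,A\ge2$, every Dirichlet prior and every $\gamma$-explorer $\pi$,
\[
\limsup_{T\to\infty}\Big[v^T-\int I^\pi_T(\theta)\,p_\alpha(\theta)\,d\theta\Big]>0 .
\]
\end{proposition}

\begin{sproof}
For positive $\theta$, let $\mu=\mu(\theta)$ maximize $\sum_x\log\mu_x$ on
$\mathcal M(\theta)$. We claim that for almost every $\theta$ some pair has
$\gap_x(\theta,\mu)>0$. If all gaps vanish, then by Eq.~\ref{eq-kkt}
\[
V(s(x))-\gamma\theta_xV=1/\mu_x=m+b(s(x))-\theta_xb\qquad\text{for all }x.
\]
Thus $b-\gamma V$ is orthogonal to all differences $\theta_{s,a}-\theta_{s,a'}$. For
almost every $\theta$ these span the vectors with sum zero, so $b-\gamma V$ is
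constant. The display then gives $(1-\gamma)V\equiv m$, and $\mu$ is uniform. But the
uniform vector lies in $\mathcal M(\theta)$ only for a null set of $\theta$. This
proves the claim.

Hence there are a pair $x$, a number $\varepsilon>0$, and a set of environments of
positive prior probability on which $\min\mu>3\varepsilon$ and
$\gap_x(\theta,\nu)\ge\varepsilon$ whenever $|\nu-\mu|\le3\varepsilon$. Put
$T'=\lfloor(1+\varepsilon)T\rfloor$. Between $T$ and $T'$ the frequencies move by at
most $2\varepsilon$. By Lemma~\ref{lem-limit}d, on this set and for all large $T$,
$|\nu(T)-\mu|\le\varepsilon$ implies that $x$ is not played between $T$ and $T'$. In
that case $\nu_x(T')=\nu_x(T)/(1+\varepsilon+o(1))$. So $\nu(T)$ does not converge to
$\mu(\theta)$ in probability.

If the difference in the proposition tended to zero, then integrating
Proposition~\ref{prop-main}a as in the proof of Proposition~\ref{prop-bayes} would
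give $L_c(\nu(T))\to0$ in probability. This is a contradiction.
\end{sproof}

By Proposition~\ref{prop-bayes}, a constant loss of information is a proportional
loss of time. There is $\varepsilon>0$ such that, for infinitely many $T$, the
undiscounted agent learns more on average in $(1-\varepsilon)T$ steps than the
$\gamma$-explorer learns in $T$ steps.

\subsection{Discounted Curiosity Can Follow Any Dynamics}

One might still expect a $\gamma$-explorer to settle on some other allocation. We
now show that it need not. Let the actions be $0$ and $1$. Given disjoint sets of
states $\mathcal D_1,\dots,\mathcal D_d$, define the agent's \emph{habits}
$z\in[0,1]^d$ by
\[
z_i=\frac{\sum_{s\in\mathcal D_i}\nu_{s,1}}
{\sum_{s\in\mathcal D_i}(\nu_{s,0}+\nu_{s,1})}.
\]
So $z_i$ is the fraction of visits to $\mathcal D_i$, prior counts included, at which
the agent has chosen action $1$.

\begin{proposition}\label{prop-univ}
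Let $0<\gamma<1$, let $G:[0,1]^d\to[0,1]^d$ be continuous, and let $z^0\in(0,1)^d$
and $\varepsilon>0$. There are a finite state space, sets $\mathcal D_i$, and a
nonempty open set $\mathcal U$ of two-action environments, such that every
$\gamma$-explorer satisfies
\begin{equation}\label{eq-univ}
\Vert z(T)-\bar z(T)\Vert_\infty\le\varepsilon,\qquad\text{where}\quad
\bar z(T)=\frac{n_0z(0)+\sum_{t<T}G(z(t))}{n_0+T},
\end{equation}
in both of the following senses.
\begin{enumerate}
\item[a)] For every Dirichlet prior and every $\theta\in\mathcal U$,
Eq.~\ref{eq-univ} holds almost surely for all large $T$.
\item[b)] There is a Dirichlet prior with $z(0)=z^0$ such that, if the environment is
drawn from it, Eq.~\ref{eq-univ} holds for all $T\ge0$ with probability at least
$1-\varepsilon$.
\end{enumerate}
\end{proposition}

The construction uses the visit counts of certain states as a memory. The agent
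writes to this memory through long corridors, whose far ends the discount hides from
it. It reads the memory through rare shortcuts, which hardly alter the counts.

\begin{sproof}
Fix an integer $J\ge4/\varepsilon$, and put $\delta=1/(dJ^2)$. Write $z_{i1}=z_i$ and
$z_{i0}=1-z_i$, and likewise for $G$ and $\bar z$.

\emph{Step 1: approximation.} Consider the affine functions $l$ that are positive on
the cube. The closed span of their reciprocals contains $1/(1-\langle y,z\rangle)$ for
all small $y$. It therefore contains all derivatives in $y$ at $0$, hence all
monomials, and hence all continuous functions. So there are such functions $l_k$,
finitely many, and coefficients $u_{ijk}$ with
\begin{equation}\label{eq-approx}
\Big|\sum_k\frac{u_{ijk}}{l_k(z)}-\Big(G_i(z)-\frac jJ\Big)\Big|\le\frac1{4J}
\qquad(1\le i\le d,\ 1\le j\le J).
\end{equation}
Adjoin the constant functions $1$ and $2$. Adding multiples of $\frac11-\frac22=0$,
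we may assume $\sum_ku_{ijk}=0$.

Each $l_k$ is its minimum plus a nonnegative combination of the $z_{ia}$, and
$\frac1d\sum_{i,a}z_{ia}=1$. Thus $l_k=\frac1d\sum_{i,a}\beta_{iak}z_{ia}$ with all
$\beta_{iak}>0$. Multiply all $l_k$ and $u_{ijk}$ by one small constant, and adjoin
one more function with coefficients $u_{ijk}=0$, so that $\sum_k\beta_{iak}=1$ for
all $i,a$. Let $E$ be the number of functions, and $l_*>0$ their least value on the
cube.

Choose $\sigma>0$ so small that $\pi_{ijak}=1/E+(a-\frac12)\sigma u_{ijk}$ is
positive. It sums to one over $k$. Choose $\eta\in(0,l_*/2)$ so small that changing
each $l_k(z)$ by at most $\eta$ changes each sum in Eq.~\ref{eq-approx} by at most
$1/(4J)$.

\emph{Step 2: the environment $\theta^0$.} It depends on two integers $H$ and $M$,
chosen below.
\begin{itemize}
\item A \emph{hub} leads to a uniformly random \emph{decision state} $(i,j)$, with
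$i\le d$ and $j\le J$. Let $\mathcal D_i=\{(i,j):j\le J\}$.
\item At $(i,j)$, action $a$ enters the \emph{corridor} $(i,a)$ with probability
$1-\eta$, and leads to the \emph{memory state} $k$ with probability
$\eta\pi_{ijak}$.
\item The corridor $(i,a)$ is a one-way path of $H$ states. Its last state leads to
the memory state $k$ with probability $\beta_{iak}$.
\item Each memory state leads to a uniformly random one of its own $M$
\emph{leaves}. Every leaf leads to the hub.
\end{itemize}
Outside the decision states the two actions have the same effect. This environment
is connected.

Put $\tau=4+(1-\eta)H$. If $\partial_{\theta^0}\lambda=0$, the flow equations give the
hub a share $1/\tau$ of $\sum_x\lambda_x$, and each decision state a share
$1/(\tau dJ)$. This holds for signed $\lambda$ too. By linear algebra there is then
$C_0$, depending only on $\theta^0$, such that for every $\lambda$ and every decision
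state $s$,
\begin{equation}\label{eq-mass}
\Big|\lambda_{s,0}+\lambda_{s,1}-\frac{\sum_x\lambda_x}{\tau dJ}\Big|
\le C_0\,|\partial_{\theta^0}\lambda| .
\end{equation}

\emph{Step 3: preferences in $\theta^0$.} At $(i,j)$, call action $0$ \emph{wrong} if
$G_i(z)\ge(j+1)/J$, and call action $1$ wrong if $G_i(z)\le(j-1)/J$. Let
$\nu\in\mathcal M(\theta^0)$ be positive, with $\nu_{s,0}=\nu_{s,1}$ outside the
decision states, and put $\bar\nu=\tau\nu$. We show that a wrong pair $x$ with
$\bar\nu_x\ge\delta$ has a positive gap.

Under $\bar\nu$, each state of the corridor $(i,a)$ has mass $(1-\eta)z_{ia}/d$. The
memory state $k$ has a mass $\omega_k$ with $|\omega_k-l_k(z)|\le\eta$, and each of
its leaves has mass $\omega_k/M$. Use the reward $1/\bar\nu_x$, which only rescales the
gaps. The value of the memory state $k$ is $M'/\omega_k+\gamma^2V(\mathrm{hub})$,
where $M'=2+2\gamma M$. Up to a term independent of $a$, the Q-value of
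$x=\langle(i,j),a\rangle$ is therefore
\[
\frac1{\bar\nu_x}+\frac{2\gamma(1-\gamma^H)}{1-\gamma}\cdot\frac d{z_{ia}}
+\gamma^{H+1}(1-\eta)M'\sum_k\frac{\beta_{iak}}{\omega_k}
+\gamma\eta M'\sum_k\frac{\pi_{ijak}}{\omega_k}.
\]
All four terms are nonnegative. If $x$ is wrong, then by Step 1 the last sum is larger
for the other action by at least $\sigma/(2J)$. If also $\bar\nu_x\ge\delta$, then
$z_{ia}/d\ge\delta$, and the other action is better by at least
\[
\gamma M'\Big(\frac{\eta\sigma}{2J}-\frac{2\gamma^H}{l_*}\Big)
-\frac3{(1-\gamma)\delta}.
\]
Choose $H$ so that the bracket is positive, and then $M$ so that the whole expression
is positive.

\emph{Step 4: perturbation.} Let $\nu^0\in\mathcal M(\theta^0)$ be the stationary
allocation of the policy that takes action $1$ with probability $z^0_i$ on
$\mathcal D_i$ and $\frac12$ elsewhere. The first case in the proof of
Lemma~\ref{lem-model}c shows that the diameter is bounded near $\theta^0$. So
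Lemma~\ref{lem-limit}c holds with one $\nu_*>0$ for all positive $\theta$ near
$\theta^0$.

Call a probability vector $\nu$ \emph{$\zeta$-regular} if $\min\nu\ge\nu_*$,
$|\partial_{\theta^0}\nu|\le\zeta$, and $|\nu_{s,0}-\nu_{s,1}|\le\zeta$ outside the
decision states. By Step 3 and compactness, every sufficiently small $\zeta>0$ has the
following property. If each row of $\theta$ is within $\zeta$ of that of $\theta^0$,
$\nu$ is $\zeta$-regular, $x$ is wrong and $\tau\nu_x\ge\delta$, then
$\gap_x(\theta,\nu)\ge\zeta$.

Let $\mathcal U$ consist of the positive $\theta$ near $\theta^0$ with
$\max_x|\theta_x-\theta^0_x|<(1-\gamma)\nu_*\zeta/8$. Fix $\theta\in\mathcal U$, and
work in either limit of Lemma~\ref{lem-limit}.

We check that $\nu$ is eventually $\zeta$-regular. The flow defect in $\theta^0$ of the
prior counts is $o(n)$ for a long life and zero for a strong prior. The defect of the
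played pairs is at most $\zeta n/8+o(n)$, by Lemma~\ref{lem-limit}b with indicator
functions. Next let $s$ be a state outside the decision states. Since
$V\le1/((1-\gamma)\nu_*)$, the continuation values of its two actions differ by at most
$\zeta/4$. By Lemma~\ref{lem-limit}d, action $a$ is eventually chosen at $s$ only if
$1/\nu_{s,a}\ge1/\nu_{s,1-a}-\zeta/2$, which implies
$N_{s,a}-N_{s,1-a}\le\zeta n/2$. This difference increases only when $a$ is chosen, so
it is eventually at most $\zeta n$.

Lemma~\ref{lem-limit}d now shows that a wrong pair $x$ is eventually played only while
$N_x<\delta n/\tau$. Before time $T$, each pair is thus played while wrong at most
$\delta n/\tau+o(n)$ times, where $n=n_0+T$.

\emph{Step 5: counting.} Fix $i$. Let $Y^j_t$ be $JG_i(z(t))-j-1$, clipped to $[0,1]$.
If $Y^j_t>0$, then action $0$ is wrong at $(i,j)$. Moreover
$\sum_jY^j_t\ge JG_i(z(t))-2$, and $Y^j_{t+1}-Y^j_t=o(1)$ by uniform continuity of $G$.

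Apply Lemma~\ref{lem-limit}b to $Y^j_t$ times indicator functions. It shows that the
vector $\lambda_x=\sum_{t<T}Y^j_t\,1\{x_t=x\}$ eventually has
$|\partial_{\theta^0}\lambda|\le\zeta n$. By Eq.~\ref{eq-mass} and Step 4, the number of
times action $1$ is played at $(i,j)$ before $T$ is at least
\[
\frac1{\tau dJ}\sum_{t<T}Y^j_t-C_0\zeta n-\frac{\delta n}\tau-o(n).
\]
For action $0$, argue in the same way with $j-JG_i(z(t))-1$ clipped to $[0,1]$. Sum over
$j$, add the prior counts, and multiply by $\tau d/n$. The prior counts then contribute
$n_0z_{ia}(0)/n+o(1)$ in both limits. For $a=0,1$ we get
\[
\tau d\sum_j\nu_{(i,j),a}(T)\ \ge\ \bar z_{ia}(T)-3/J-\tau dJC_0\zeta-o(1).
\]
By Eq.~\ref{eq-mass}, the left side is at most $z_{ia}(T)+\tau dJC_0\zeta$. We may take
$\zeta$ in Step 4 so small that $2\tau dJC_0\zeta<1/J$. Then eventually
$z_{ia}(T)\ge\bar z_{ia}(T)-4/J$ for both values of $a$, which is Eq.~\ref{eq-univ}. The
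long-life limit gives a), and the strong-prior limit gives b).
\end{sproof}

To interpret the result, let $G(z)=z+X(z)$ for a Lipschitz vector field $X$. While
Eq.~\ref{eq-univ} holds,
\begin{equation}\label{eq-euler}
\bar z(T+1)-\bar z(T)=\frac{X(\bar z(T))+\epsilon_T}{n_0+T+1},\qquad
\Vert\epsilon_T\Vert_\infty\le\operatorname{Lip}(G)\,\varepsilon .
\end{equation}
This is Euler's scheme for $\dot z=X(z)$ in the time variable $\log n$. By Gronwall's
inequality, the habits stay within $O(\varepsilon)+o(1)$ of a solution over every
window of fixed length in $\log n$. Any Lipschitz vector field on a bounded region,
for instance the Lorenz system, can be put in this form by rescaling space and time
and cutting it off near the boundary of the cube.

\section{Examples}

\paragraph{The role of $\alpha^*$.} Suppose that one action keeps the state unchanged
and all other actions jump to a uniformly random state. Let all prior parameters equal
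$\alpha$. A jumping pair has $c_x=\tilde c_x=(S-1)/2$. A staying pair has
$c_x=(S-1)\alpha$ and $\tilde c_x=(S-1)f(\alpha)$. By symmetry $w/W$ lies in
$\mathcal M(\theta)$ for both sets of weights, so $\mu^w=w/W$.

If $\alpha\ne\alpha^*$, then $\mu^{\tilde c}\ne\mu^c$. For the plain reward,
Propositions~\ref{prop-track} and \ref{prop-main}a and Fatou's lemma give
\[
\limsup_{T\to\infty}\,[I^\star_T(\theta)-F_T(\theta)]
\le-\tfrac14L_c(\mu^{\tilde c})<0,
\]
so the delay grows linearly. Hence \emph{$\alpha^*$ is the only symmetric prior with
which the plain reward has bounded delay in every connected environment}. With two
actions and the parameter $\frac1{60}$ used in \cite{SGS}, the plain agent stays put in
about $10.6\%$ of its steps, while the optimal share is $1/31\approx3.2\%$. This is a
lasting consequence of the observation in \cite{SGS} that information gains add up only
in expectation over the prior.

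\paragraph{An explorer that never settles.} Let $d=2$, and use polar coordinates
$(r,\vartheta)$ around the center of the square. Let $X$ be a small Lipschitz field that
vanishes near the boundary and is given on $\frac18\le r\le\frac38$ by
$\dot r=h(\frac14-r)$ and $\dot\vartheta=h$, with $h>0$. Start on the circle
$r=\frac14$. For small $\varepsilon$ and large $n_0$, Eq.~\ref{eq-euler} keeps $\bar z$
near this circle and makes it wind around forever. By Proposition~\ref{prop-univ}b, for
every $\gamma\in(0,1)$ there is thus a Dirichlet prior under which, with probability at
least $0.99$, the visit frequencies of the exactly optimal discounted explorer do not
converge.

\section{Related Work}

Information gain was proposed as a design criterion by Lindley \cite{Lindley} and as a
reward in \cite{Storck}. The objective, the posterior mean planner and the function $f$
used here are those of \cite{SGS}. Later theory for such agents concerns learning to
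predict in countable classes of environments \cite{OLH}, the decay of the reward
\cite{Caron}, and whether maximizing it yields undominated evidence \cite{Viteri}.
Proposition~\ref{prop-bayes} has the form of the expansion of Clarke and Barron
\cite{CB} for independent samples. Paninski \cite{Paninski} showed that, under
regularity conditions, greedy information maximization approaches a D-optimal design
when experiments can be chosen freely and the environment has no state.

Viewed as an optimizer, our agent is a Frank--Wolfe method, in the line of Wynn's
sequential designs \cite{Wynn}, and Eq.~\ref{eq-kkt} is a form of the equivalence
theorem \cite{KW}. Such methods were brought to MDPs in \cite{Hazan,TL,Mutny}. For
concave objectives in unknown connected MDPs, Cheung \cite{Cheung} obtains an error of
order $T^{-1/2}$ up to logarithms, using optimism. The closest algorithm is that of Gu,
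Mitra and Javidi \cite{GMJ}. They also plan in the Dirichlet posterior mean model over
growing episodes, and their objectives include a weighted sum of log frequencies. They
prove an error of order $T^{-1/3}$ up to logarithms, with an enforced lower bound on the
frequencies and a stability assumption. These rates correspond to delays of about
$T^{1/2}$ and $T^{2/3}$, whereas a bounded delay requires error $O(1/T)$.

Two ingredients of our proof have earlier sources. Overshooting an interior optimum is a
classical device for Frank--Wolfe methods \cite{GM}, and interior optima give fast rates
in bandit problems \cite{BP}. Rewards of order $1/N$ are known to give coverage in
episodic problems \cite{Menard} and along a single trajectory \cite{Wang}.

Proposition~\ref{prop-univ} is in the spirit of Smale's theorem on competing species
\cite{Smale}, and of the theorem of Boldrin and Montrucchio \cite{BM} that optimal growth
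paths can have arbitrary smooth dynamics under heavy discounting. There the interaction or
the utility is designed to fit the dynamics. Here the reward is fixed to be information
gain, the discount is arbitrary, and the environment is what is designed.

\section{Conclusion}

In finite connected environments the best possible learning curve is $F_T$, up to
$O(1/T)$. An agent that solves $O(\sqrt T)$ linear programs follows it with a bounded
delay, without knowing its life span. A fixed discount costs a constant fraction of the
agent's life and permits arbitrary long-run behavior. We have not optimized the exponent
in the bound on the delay, and we do not know whether its dependence on $\theta_{\min}$
can be removed.

\end{document}
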